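\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cGL}{c^{\mathrm{GL}}}

\title{Combinatorial and Structured Bandits:\\
The Exact Price of a Worst-Case Regret Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the gap-dependent regret of a bandit algorithm can be when its gap-independent regret must be $O(\sqrt T)$, or more generally $O(T^{1-w/2})$. The result covers every compact subanalytic model with finitely many actions and finite-valued or Gaussian feedback, including the combinatorial multi-armed bandit (CMAB) with probabilistically triggered Bernoulli arms. The optimal regret is $(c_w+o(1))\ln T$, where $c_w$ is the value of the Graves--Lai program with additional constraints weighted by \L ojasiewicz exponents. If $c_w=0$, then at a nondegenerate instance the optimal regret is $(c'_w+o(1))\ln\ln\ln T$ for a second explicit constant. If $c'_w=0$ as well, it is bounded. One anytime algorithm attains all of these bounds simultaneously. It follows that asymptotic optimality and $O(\sqrt T)$ worst-case regret are incompatible in general, although they do not conflict at interior instances of the CMAB with independent, observed, triggered arms. For Gaussian arms with a known optimal mean, the optimal regret under an $O(\sqrt T)$ guarantee is $(\sum_S1/\Delta(S)+o(1))\ln\ln\ln T$.
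\end{abstract}

\noindent\textbf{Keywords:} Structured bandits, probabilistically triggered arms, bounded regret, asymptotic optimality, minimax regret.

\section{Introduction}

In a multi-armed bandit problem, a learner repeatedly chooses an action and sees only the feedback that this action produces. Its regret after $T$ epochs is measured in two ways. A gap-dependent bound fixes the instance and lets $T$ grow. A gap-independent bound holds for all instances at once. For unrelated arms, the best bounds are of order $\ln T$ (Lai and Robbins 1985) and $\sqrt T$ (Audibert and Bubeck 2009).

In many applications one action carries information about others. An important example is the CMAB with probabilistically triggered arms (PTAs), where an action sets off a random set of arms and their states are observed (Chen et al.\ 2016; Wang and Chen 2017). Sar\i ta\c c and Tekin (2017) showed that when all arm triggering probabilities (ATPs) are positive, a single algorithm has $O(1)$ gap-dependent and $O(\sqrt T)$ gap-independent regret. In their case both guarantees come for free, since every action reveals every arm.

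In this paper we ask what can be achieved under a general structure: given the gap-independent guarantee, what is the least possible gap-dependent regret? The theory of Graves and Lai (1997) does not answer this question. It accounts for alternative instances that agree with the true one \emph{exactly} on the optimal actions. A worst-case guarantee also forces the learner to guard against alternatives that agree with it only up to the statistical resolution $T^{-1/2}$. We compute the cost of doing so. Our contributions are the following.
\begin{itemize}
\item We find the optimal coefficient of $\ln T$ at every instance, under a worst-case guarantee $O(T^{1-w/2})$ with any $w\in(0,1]$. It can exceed the Graves--Lai constant.
\item We show that below the logarithmic rate there is a rate $\ln\ln\ln T$, and below that the regret is bounded. We find the optimal coefficient of $\ln\ln\ln T$ whenever the optimal action is unique and its feedback has full support.
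\item We give one algorithm that attains these bounds at all instances. For $w=1$ and $K$ actions its worst-case regret is $O(\sqrt{KT})$.
\item We evaluate the constants for the CMAB with PTAs, for a combinatorial problem in which all three rates occur, and for bandits with a known optimal mean.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} sets up the model. Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:regret} states the regret bounds, and Section~\ref{sec:examples} works out the examples. Section~\ref{sec:conclusion} concludes. The proofs of the theorems are in the appendix.

\section{Related Work}\label{sec:related}

Without a worst-case requirement, the benchmark is $\cGL\ln T$, where $\cGL$ solves a linear program (Agrawal et al.\ 1989; Graves and Lai 1997). It is attained under various regularity conditions by Combes et al.\ (2017), Lattimore and Szepesv\'ari (2017), Degenne et al.\ (2020), Dong and Ma (2023), and Wagenmaker and Foster (2023). Jun and Zhang (2020) point out that following the optimal allocation can give linear worst-case regret. Algorithms with both kinds of guarantee are known for particular structures, notably unrelated arms (M\'enard and Garivier 2017; Garivier et al.\ 2022) and linear bandits (Kirschner et al.\ 2021). For unrelated arms, Salomon et al.\ (2013) show how the lower bound scales when only polynomial consistency is required. To our knowledge, the optimal constant under a worst-case guarantee has not been determined for general structures. Table~\ref{tab} gives a comparison.

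Bounded regret is possible when the optimal mean is known (Bubeck et al.\ 2013; Garivier et al.\ 2019), and Bubeck et al.\ already note a tension between this and a regret of order $1/\Delta$. It is also possible when every arm identifies a common parameter (Atan et al.\ 2015), where H\"older exponents govern the worst-case rate. Lattimore and Munos (2014) and Gupta et al.\ (2020) obtain bounded regret under a margin condition. This leaves ambiguous instances, which have no margin and no exactly confusing alternative. Our rates at instances with $\cGL=0$ describe what happens there.

Several of our tools have earlier sources. Exploring only while a likelihood ratio test fails follows Degenne et al.\ (2020), and testing before exploiting is also central to Dong and Ma (2023). Cumulative tracking of allocations is due to Garivier and Kaufmann (2016); Degenne and Koolen (2019) use convexity to handle non-unique optima. The trade-off is a bandit counterpart of the cost of superefficiency (Brown and Low 1996). The triple logarithm is the logarithm of the iterated-logarithm cost of sequential testing (Farrell 1964), and our proof uses a mixture over scales as in adaptive testing (Spokoiny 1996).

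\begin{table}[h]
\centering\small
\caption{Guarantees achieved by a single algorithm.}\label{tab}
\begin{tabular}{llll}
\toprule
 & Model & Gap-dependent & Gap-independent\\
\midrule
Sar\i ta\c c and Tekin (2017) & positive ATPs & $O(1)$ & $O(\sqrt T)$\\
M\'enard and Garivier (2017) & unrelated arms & $\cGL\ln T$ & $O(\sqrt{KT})$\\
Kirschner et al.\ (2021) & linear & $\cGL\ln T$ & $\tilde O(\sqrt T)$\\
Dong and Ma (2023) & general, no ties & $\cGL\ln T$ & none\\
This paper ($w=1$) & compact subanalytic & $c_1\ln T$, $O(\ln\ln\ln T)$ or $O(1)$ & $O(\sqrt{KT})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}\label{sec:problem}

There is a set $\cS$ of $K$ actions and a known class $\Theta$ of instances $\theta=(\theta_S)_{S\in\cS}$. In epoch $t$ the learner selects $S_t$ and observes a fresh sample from the distribution specified by $\theta_{S_t}$.

\begin{assumption}\label{as:feedback}
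The feedback is of one of two types. \emph{Finite:} each $\theta_S$ is a distribution on a finite set $\mathcal Y$, and the reward is a known function $R(S,y)\in[0,1]$ of the action and the feedback. \emph{Gaussian:} $\theta_S\in[0,1]$, and the feedback is the reward, with law $N(\theta_S,1)$.
\end{assumption}

\begin{assumption}\label{as:tame}
$\Theta$ is compact and subanalytic.
\end{assumption}

Assumption~\ref{as:tame} holds for every compact set described by finitely many polynomial equations and inequalities, and for every image of a compact box under a real-analytic map. It therefore covers linear and logistic bandits with parameters in a box, and the CMAB with PTAs of Section~\ref{sec:cmab}. Ties and zero probabilities are allowed.

Let $r_\theta(S)$ be the expected reward, $r^*_\theta=\max_Sr_\theta(S)$ and $\Delta_\theta(S)=r^*_\theta-r_\theta(S)$. Let $U_\theta$ be the set of optimal actions and $V_\theta=\cS\setminus U_\theta$. The regret is
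\[
\Reg_\theta(T)=\E_\theta\sum_{t=1}^T\Delta_\theta(S_t).
\]
Algorithms may randomize and do not know $T$.

\begin{defn}
An algorithm is \emph{uniformly good} if $\Reg_\theta(T)=o(T^\epsilon)$ for all $\theta\in\Theta$ and $\epsilon>0$. For $w\in(0,1]$, it is \emph{$w$-safe} if $\sup_{\theta\in\Theta}\Reg_\theta(T)=O(T^{1-w/2})$.
\end{defn}

For finite feedback put $D=|\mathcal Y|$ and $h(p,q)^2=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. For Gaussian feedback put $D=1$ and $h(p,q)=|p-q|/\sqrt2$. In both cases $h$ is a metric, $h(p,q)^2\le\KL(p\|q)$, and the mean rewards under $p$ and $q$ differ by at most $2h(p,q)$. An \emph{estimate} is the empirical distribution in the finite case and the sample mean in the Gaussian case. Finally, for nonempty $U\subseteq\cS$ let
\[
g_U(\lambda)=r^*_\lambda-\max_{S\in U}r_\lambda(S)
\]
be the loss from being confined to $U$ in instance $\lambda$.

\section{Learning Algorithm}\label{sec:alg}

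Algorithm~\ref{alg} is called Certify and Exploit (CAE-$w$). For each nonempty $U\subseteq\cS$ it keeps one copy of a base algorithm $\cB_U$. This copy plays only actions in $U$, sees only its own samples, and resumes where it stopped. We require that on every instance its expected regret against the best action of $U$ is at most $A\sqrt s$ after $s$ of its own epochs, where $A\ge1$. MOSS with the doubling trick gives $A=O(\sqrt K)$ (Audibert and Bubeck 2009; Lattimore and Szepesv\'ari 2020, Theorem 9.1).

CAE-$w$ works in \emph{runs} $j=j_0,j_0+1,\dots$. Apart from the base algorithms, runs share no samples. A run guesses the optimal set $U$, puts $V=\cS\setminus U$, and proceeds in \emph{phases} $n=1,2,\dots$. Let $\chi=2$ if $w=1$ and $|U|>1$, and $\chi=1$ otherwise. The phase parameters are
\[
t_n=2^n,\qquad L_n=\ln(n+2),\qquad
\ell_n=\Big\lceil\frac{t_n}{j^4L_n^{\chi-1}}\Big\rceil,\qquad
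\rho_n^2=\frac{2(K+D+6)L_n}{\ell_n}.
\]
A run holds two estimates. The estimate $\tilde\theta_S$, for $S\in U$, uses the $\ell_n$ \emph{monitoring} samples of the current phase. The estimate $\hat\theta_S$ uses all $N_S$ \emph{exploration} samples of $S$ in the run. Write $\hat U=\{S:\Delta_{\hat\theta}(S)\le j^{-1/4}\}$.

The evidence required against an instance $\lambda$, and the part of it that monitoring has not supplied, are
\[
W_n(\lambda)=\begin{cases}\ln(j^2n^2t_n),&g_U(\lambda)\ge1/n,\\ \ln\big(j^2g_U(\lambda)t_n^{w/2}\big),&g_U(\lambda)<1/n,\end{cases}
\qquad
\Phi_n(\lambda)=W_n(\lambda)-\max_{S\in U}\frac{h(\tilde\theta_S,\lambda_S)^2}{\rho_n^2},
\]
with $\ln0=-\infty$. The first branch of $W_n$ makes the algorithm uniformly good, and the second makes it $w$-safe. Before exploiting, the algorithm must pass the test
\begin{equation}\label{test}
\sum_{S\in\cS}N_S\KL(\hat\theta_S\|\lambda_S)\ge\Big(1+\frac1u\Big)\Phi_n(\lambda)+\sqrt u
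\quad\text{for all $\lambda\in\Theta$ with }\Phi_n(\lambda)>0,
\end{equation}
where $u$ counts the exploration samples given equally to all actions. While the test fails, the algorithm solves
\begin{equation}\label{alloc}
y=\min_{\xi\in[0,\infty)^V}\sum_{S\in V}\xi_S\Delta_{\hat\theta}(S)
\quad\text{subject to}\quad
\sum_{S\in V}(\xi_S+1)\KL(\hat\theta_S\|\lambda_S)\ge\Phi_n(\lambda)\quad\forall\lambda\in\Theta.
\end{equation}
We take the lexicographically smallest minimizer $\xi$, extended by zero on $U$. If \eqref{alloc} is infeasible we set $y=0$.

\begin{algorithm}[h]
\caption{CAE-$w$}\label{alg}
\begin{algorithmic}[1]
\FOR{$j=j_0,j_0+1,\dots$}
\STATE \textbf{Wait:} let $\cB_\cS$ play $\lceil j^{16/w}\rceil$ epochs
\STATE Set $u=j$, $x=0$, $X=0\in\mathbb R^\cS$. Take $j$ exploration samples of each action and set $U=\hat U$
\FOR{$n=1,2,\dots$}
\STATE \textbf{Monitor:} play each $S\in U$ for $\ell_n$ epochs
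\STATE End the run if two of the values $r_{\tilde\theta}(S)$, $S\in U$, differ by more than $4\rho_n$
\WHILE{test \eqref{test} fails}
\STATE Solve \eqref{alloc}. If $x<\min\{y,u^2\}$, set $x=x+1$ and $X=X+\xi/y$. Otherwise set $u=u+1$
\STATE \textbf{Explore:} sample each $S\in\cS$ until $N_S=u+\lceil X_S\rceil$
\STATE End the run if $u>jn$ or $\hat U\ne U$
\ENDWHILE
\STATE \textbf{Exploit:} let $\cB_U$ play $t_n$ epochs
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

An iteration of the while loop is called a \emph{step}. It is \emph{directed} if it increases $x$, and \emph{uniform} if it increases $u$.

\section{Regret Analysis}\label{sec:regret}

We first define the constants. Fix $\theta\in\Theta$ and write
\[
g(\lambda)=g_{U_\theta}(\lambda),\qquad d(\lambda)=\max_{S\in U_\theta}h(\theta_S,\lambda_S).
\]
Thus $g$ is the loss from mistaking $\lambda$ for $\theta$, and $d$ measures how visible the mistake is while exploiting.

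\begin{defn}
A \emph{shadow} of $\theta$ is an instance $\lambda\in\Theta$ with $d(\lambda)=0$ and $\KL(\theta_S\|\lambda_S)<\infty$ for all $S$. Its \emph{exponent} is
\[
\gamma(\lambda)=\sup\{\gamma>0:\ g\le Cd^{\gamma}\text{ on some neighborhood of $\lambda$ in $\Theta$, for some $C$}\}\in[0,\infty],
\]
where $\sup\emptyset=0$.
\end{defn}

For a function $v$ on the shadows, consider the program
\begin{equation}\label{program}
\min_{\eta\in[0,\infty)^{V_\theta}}\sum_{S\in V_\theta}\eta_S\Delta_\theta(S)
\quad\text{subject to}\quad
\sum_{S\in V_\theta}\eta_S\KL(\theta_S\|\lambda_S)\ge v(\lambda)\ \text{ for all shadows }\lambda.
\end{equation}
Let $c_w(\theta)$ and $c'_w(\theta)$ be its values for
\[
v_w(\lambda)=\begin{cases}1,&\gamma(\lambda)=0,\\ (w-\gamma(\lambda))/2,&0<\gamma(\lambda)<w,\\0,&\gamma(\lambda)\ge w,\end{cases}
\qquad\text{and}\qquad
v'_w(\lambda)=\begin{cases}w/2,&\gamma(\lambda)\le w,\\0,&\gamma(\lambda)>w,\end{cases}
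\]
respectively. A shadow with finite exponent has $r_\lambda(S)\ge r^*_\theta$ for some $S\in V_\theta$, so both programs are feasible. Moreover, $c_w(\theta)>0$ if and only if some shadow has exponent less than $w$, and $c'_w(\theta)>0$ if and only if some shadow has exponent at most $w$.

The shadows of exponent $0$ are those that are limits of shadows with $g>0$ (Lemma~\ref{lem:local}). Keeping only their constraints, with $v=1$, gives the Graves--Lai constant. Hence $\cGL(\theta)\le c_w(\theta)$.

\subsection{Lower Bounds}

The first theorem identifies the cost of safety on the logarithmic scale.

\begin{thm}\label{thm:log}
Every uniformly good $w$-safe algorithm satisfies, for every $\theta\in\Theta$,
\[
\liminf_{T\to\infty}\frac{\Reg_\theta(T)}{\ln T}\ge c_w(\theta).
\]
\end{thm}

The weights have a simple meaning. Near a shadow of exponent $\gamma$ there are instances that exploitation cannot detect in $T$ epochs and that cost $T^{-\gamma/2}$ per epoch. Safety requires excluding them with error probability $O(T^{-(w-\gamma)/2})$.

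When $\gamma=w$, this argument suggests that a constant amount of exploration is enough. The next theorem shows that it is not. Call $\theta$ \emph{regular} if $\lambda_S\ll\theta_S$ for all $\lambda\in\Theta$ and $S\in U_\theta$. With Gaussian feedback every instance is regular.

\begin{thm}\label{thm:triple}
Every $w$-safe algorithm satisfies, for every regular $\theta\in\Theta$,
\[
\liminf_{T\to\infty}\frac{\Reg_\theta(T)}{\ln\ln\ln T}\ge c'_w(\theta).
\]
\end{thm}

The reason is that an algorithm that rarely explores must, at some time $t\le T$, overlook a shift of order $\sqrt{\ln\ln T/t}$ in the optimal actions. This inflates its worst-case regret by a factor $(\ln\ln T)^{w/2}$, and only exploration can offset that factor.

\subsection{Regret Analysis for CAE-$w$}

We now show that one algorithm meets both lower bounds. The algorithm never computes an exponent.

\begin{thm}\label{thm:upper}
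For every $j_0\ge1$ and $\theta\in\Theta$, CAE-$w$ satisfies
\[
\Reg_\theta(T)\le\begin{cases}
(c_w(\theta)+o(1))\ln T&\text{if }c_w(\theta)>0,\\
(\chi_\theta\,c'_w(\theta)+o(1))\ln\ln\ln T&\text{if }c_w(\theta)=0<c'_w(\theta),\\
O(1)&\text{if }c'_w(\theta)=0.
\end{cases}
\]
Here $\chi_\theta=2$ if $w=1$ and $\theta$ has several optimal actions, and $\chi_\theta=1$ otherwise.
\end{thm}

The gap-independent bound follows. For $w=1$ it is within a factor of three of the bound for the base algorithms.

\begin{thm}\label{thm:safe}
If $j_0$ is large enough in terms of $K$, $D$ and $w$, then CAE-$w$ satisfies
\[
\Reg_\theta(T)\le3A\,T^{1-w/2}\qquad\text{for all $\theta\in\Theta$ and $T\ge1$.}
\]
\end{thm}

Theorems~\ref{thm:log}--\ref{thm:safe} immediately give two exact criteria.

\begin{cor}
(i) There is a $w$-safe algorithm with $\Reg_\theta(T)/\ln T\to\cGL(\theta)$ for all $\theta\in\Theta$ if and only if $c_w=\cGL$ on $\Theta$. (ii) There is a $w$-safe algorithm with bounded regret at a regular instance $\theta$ if and only if every shadow of $\theta$ has exponent greater than $w$.
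\end{cor}

\section{Illustrative Results}\label{sec:examples}

\subsection{CMAB with Probabilistically Triggered Arms}\label{sec:cmab}

Let there be $m$ independent Bernoulli arms with mean vector $\mu\in[0,1]^m$. An action triggers arms one after another by a known, possibly random, rule that depends only on the states of the arms already triggered. The learner observes the triggered arms and their states, and these determine a reward in $[0,1]$. Arms that can never be triggered are discarded. Every feedback probability is multilinear in $\mu$, so our assumptions hold.

For $\mu\in(0,1)^m$, let $H$ be the set of arms that some optimal action triggers with positive probability. Let $\bar\mu$ equal $\mu$ on $H$ and $1$ elsewhere.

\begin{cor}\label{cor:cmab}
In this model, CAE-$1$ with $j_0$ as in Theorem~\ref{thm:safe} has $O(\sqrt T)$ gap-independent regret. At every $\mu\in(0,1)^m$ its regret is $(\cGL+o(1))\ln T$, and it is bounded if $\cGL=0$. If expected rewards are nondecreasing in $\mu$, then $\cGL=0$ if and only if $r^*_{\bar\mu}=r^*_\mu$.
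\end{cor}

Safety thus has no leading-order price here. When all ATPs are positive we have $\bar\mu=\mu$, which is the case found by Sar\i ta\c c and Tekin (2017).

\subsection{A Combinatorial Problem with All Three Rates}

The picture changes when only rewards are observed. Take three independent Bernoulli states $X_1,X_2,X_3$ with $\mu\in[0,1]^3$, and two actions with rewards $(X_1+X_2)/2$ and $X_1X_3$. Let $\theta$ correspond to $\mu=(\frac12,\frac12,\frac12)$. The first action is optimal, the gap is $\frac14$, and $\theta$ is regular.

The law of the first reward determines $\mu_1+\mu_2$ and $\mu_1\mu_2$ linearly. So every shadow has $\mu_1=\mu_2=\frac12$. Shadows with $\mu_3<1$ have exponent $\infty$. Near the shadow with $\mu_3=1$,
\[
g\le\tfrac12|\mu_1-\mu_2|=\tfrac12\sqrt{(\mu_1+\mu_2)^2-4\mu_1\mu_2}=O(\sqrt d),
\]
and along $\mu=(\frac12+s,\frac12-s,1)$ we have $g=s$ and $d\asymp s^2$. The exponent is therefore $\frac12$, and $\cGL(\theta)=0$. Put $\Gamma=\frac14/\KL(\mathrm{Ber}(\frac14)\|\mathrm{Ber}(\frac12))\approx1.91$. The optimal regret of uniformly good $w$-safe algorithms at $\theta$ is asymptotically
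\[
\tfrac{2w-1}4\,\Gamma\ln T\quad(w>\tfrac12),\qquad
\tfrac14\,\Gamma\ln\ln\ln T\quad(w=\tfrac12),\qquad
O(1)\quad(w<\tfrac12).
\]
In particular, no asymptotically optimal algorithm for this problem has worst-case regret $O(T^{3/4-\epsilon})$ for any $\epsilon>0$.

\subsection{Known Optimal Mean}

Consider Gaussian arms with $\Theta=\{\theta\in[0,1]^K:\max_S\theta_S=r^*\}$ for a known $r^*>0$, and let $\theta$ have a unique optimal arm. Then $g\le\sqrt2\,d$. A shadow in which a second arm has mean $r^*$ has exponent $1$, as is seen by lowering the mean of the optimal arm. All other shadows have exponent $\infty$. So $c_1(\theta)=0$, and the constraints for $c'_1(\theta)$ reduce to $\eta_S\Delta_\theta(S)^2/2\ge1/2$. The optimal regret among algorithms with $O(\sqrt T)$ worst-case regret is
\[
\Big(\sum_{S\in V_\theta}\frac1{\Delta_\theta(S)}+o(1)\Big)\ln\ln\ln T.
\]
If the requirement is relaxed to $O(T^{1/2+\epsilon})$, the optimal regret is bounded.

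\section{Conclusion}\label{sec:conclusion}

We have determined the trade-off between gap-dependent and gap-independent regret for compact subanalytic models. It is governed by one exponent for each shadow of the true instance. The coefficient of $\ln T$ is exact at every instance. Two cases remain open on the scale $\ln\ln\ln T$. With tied optimal actions and $w=1$ our bounds differ by a factor of two, and at irregular instances we prove only the upper bound. The gap-dependent results are asymptotic. CAE-$w$ optimizes over the whole class, and we make no claim of computational efficiency.

\section{Appendix}

\subsection{Preliminaries}

The letter $C$ denotes positive constants that may change from line to line and never depend on $j$, $n$ or $T$. In Lemma~\ref{lem:test} and the proof of Theorem~\ref{thm:safe} they depend only on $K$, $D$ and $w$. We assume $V_\theta\ne\emptyset$, since otherwise the regret is zero.

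\begin{fact}[Agrawal 2020]\label{fact:mgf}
If $\hat p$ is the estimate from $\ell$ independent samples of $p$, then $\E\exp(s\ell\,\KL(\hat p\|p))\le(1-s)^{-D}$ for $0\le s<1$.
\end{fact}

The cited result is for finite alphabets, with $D-1$ in place of $D$. In the Gaussian case the expectation equals $(1-s)^{-1/2}$. Taking $s=1/2$ gives
\begin{equation}\label{conc}
\Pr(h(\hat p,p)>\epsilon)\le2^De^{-\ell\epsilon^2/2}.
\end{equation}

\begin{fact}[van den Dries 1986]\label{fact:tame}
The globally subanalytic sets include all semialgebraic sets and all compact subanalytic sets, and they are closed under Boolean operations, products and projections. If $f:(0,\delta_0)\to\mathbb R$ has a globally subanalytic graph, then either $f$ vanishes near $0$, or $f(\delta)/\delta^r$ has a finite nonzero limit as $\delta\to0$ for some rational $r$.
\end{fact}

Fix $\theta$. Put $b(\lambda)=\min\{\lambda_S(y):S\in\cS,\ \theta_S(y)>0\}$ for finite feedback, and $b\equiv1$ for Gaussian feedback. The shadows are the instances with $d=0$ and $b>0$. The functions $g,d,b$ are continuous and semialgebraic, so Fact~\ref{fact:tame} applies to each supremum in the next two lemmas.

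A \emph{ball} about a shadow $\lambda$ is the intersection $B$ of $\Theta$ with a closed Euclidean ball centered at $\lambda$, small enough that $b>0$ on $B$. Let $k_S(B)=\max_{\lambda'\in B}\KL(\theta_S\|\lambda'_S)$. As $B$ shrinks, $k_S(B)\to\KL(\theta_S\|\lambda_S)$. To verify the constraint of $\lambda$ in \eqref{program}, it is therefore enough to show that $\sum_S\eta_Sk_S(B)\ge v(\lambda)$ for every ball.

\begin{lemma}\label{lem:local}
Let $B$ be a ball about a shadow of exponent $\gamma<\infty$. For all small $\delta>0$, $B$ contains a point with $d\le\delta$ and $g\ge\delta^\gamma/C$. If $\gamma=0$, it contains a point with $d=0<g$.
\end{lemma}
\begin{proof}
Let $\omega(\delta)=\max\{g(\lambda'):\lambda'\in B,\ d(\lambda')\le\delta\}$. This is positive for $\delta>0$, since otherwise $g$ vanishes near the shadow and $\gamma=\infty$. By Fact~\ref{fact:tame}, $\omega(\delta)\asymp\delta^r$ for some $r\ge0$. If $r>0$, then $g\le Cd^r$ on $B$. Hence $r\le\gamma$, which proves the first claim. If $\gamma=0$, then $\omega$ is bounded away from zero, and compactness gives the second claim.
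\end{proof}

\begin{lemma}\label{lem:global}
If all shadows have exponent at least $w$, then $b^kg\le Cd^{w}$ on $\Theta$ for some $k\ge1$. If all have exponent greater than $w$, then $b^kg\le Cd^{w'}$ on $\Theta$ for some $k\ge1$ and $w'>w$.
\end{lemma}
\begin{proof}
For $0<a\le b(\theta)$, the set $\Theta_a=\Theta\cap\{b\ge a\}$ is compact, and its points with $d=0$ are shadows. Let $0<\gamma<w$. Cover those points by finitely many open sets on which $g\le Cd^\gamma$. On the rest of $\Theta_a$, $d$ is bounded away from zero. So $g=O(d^\gamma)$ on $\Theta_a$ for every $\gamma\in(0,w)$. Applying Fact~\ref{fact:tame} to $\max\{g(\lambda):\lambda\in\Theta_a,\ d(\lambda)\le\delta\}$ gives $g\le C_ad^w$ on $\Theta_a$. The least such $C_a\ge0$ is nonincreasing in $a$, and it is at most $Ca^{-k}$ by Fact~\ref{fact:tame}. Taking $a=\min\{b(\lambda),b(\theta)\}$ proves the first claim, which is trivial where $b=0$.

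For the second claim, let $f=b^{k+1}g/d^w$ where $d>0$, and $f=0$ where $d=0$. Then $f\le Cb$, so $f$ tends to $0$ at each point with $d=b=0$. It also tends to $0$ at each shadow, because the exponent there exceeds $w$. By compactness, $\sup\{f(\lambda):d(\lambda)\le\delta\}\to0$ as $\delta\to0$. Fact~\ref{fact:tame} then gives $f\le Cd^\epsilon$ for some $\epsilon>0$.
\end{proof}

For CAE-$w$ we draw all samples in advance. There are independent streams for each base algorithm, for the exploration of each action in each run, and for the monitoring of each action in each phase of each run. The course of a run depends only on its own streams, and not on the samples of the base algorithms.

In every step the estimated gaps on $V$ exceed $j^{-1/4}$, so $\xi_S/y\le j^{1/4}$ in a directed step. Since $x\le u^2$ and $j\le u$, throughout phase $n$ we have
\begin{equation}\label{counts}
u\le N_S\le u+u^3,\qquad u\le jn+1.
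\end{equation}
Also, $u\le jn$ at the start of each step. By epoch $T$, no run has gone beyond phase $n_T=\lfloor\log_2T\rfloor+1$.

Let $G_{j,U,n}$ be the event that run $j$, if started, guesses $U$ and reaches the exploitation of phase $n$. Let $s_U=\max_{S\in U}r_\theta(S)-\min_{S\in U}r_\theta(S)$.

\begin{lemma}\label{lem:test}
Under any $\theta\in\Theta$, we have $\Pr(G_{j,U,n})\le Ce^{-W_n(\theta)}$, and $s_U^k\Pr(G_{j,U,n})\le C\rho_n^k$ for $k\in\{1,4\}$.
\end{lemma}
\begin{proof}
Write $W=W_n(\theta)$ and $I=\ell_n\sum_{S\in U}\KL(\tilde\theta_S\|\theta_S)$. For the first claim we may assume $W>0$. Since $\rho_n^2\ge2/\ell_n$, we have $\Phi_n(\theta)\ge W-I/2$. So on $G_{j,U,n}$ either $I\ge2W$, or the test applies to $\lambda=\theta$ and
\[
I+\sum_SN_S\KL(\hat\theta_S\|\theta_S)\ge(1+1/u)W+\sqrt u
\]
for some $u$ and some counts satisfying \eqref{counts}. By Fact~\ref{fact:mgf}, the first event has probability at most $2^{KD}e^{-W}$. For fixed $u$ and fixed counts, Markov's inequality with $s=u/(u+1)$ bounds the probability of the second by $(u+1)^{2KD}e^{-W-\sqrt u/2}$. There are at most $(u^3+1)^K$ count vectors for each $u$, and the sum over $u$ converges.

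For the second claim, let $e_n=\max_{S\in U}h(\tilde\theta_S,\theta_S)$. On $G_{j,U,n}$ the monitoring check was passed, so $s_U\le4\rho_n+4e_n$. By \eqref{conc}, $\E e_n^k\le C\ell_n^{-k/2}\le C\rho_n^k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}

Let $M_S(t)$ be the number of plays of $S$ by epoch $t$, and let $M(t)=\sum_{S\in V_\theta}M_S(t)$. Suppose the lower limit is finite. Pass to a sequence of horizons that attains it and along which $\E_\theta M_S(T)/\ln T\to\eta_S$ for all $S\in V_\theta$. We show that $\eta$ is feasible in \eqref{program} for $v_w$.

Take a shadow $\lambda$ of exponent $\gamma<w$ and a ball $B$ about it. If $\gamma=0$, fix $\lambda'\in B$ with $d=0<g$. Otherwise choose, for each $T$, a point $\lambda'\in B$ with $d\le T^{-1/2}$ and $g\ge T^{-\gamma/2}/C$. Both choices are possible by Lemma~\ref{lem:local}.

Let $E=\{M(T)\le T/2\}$. Then $\Pr_\theta(E)\to1$. Under $\lambda'$ every action of $U_\theta$ has gap at least $g(\lambda')$, so
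\[
\Pr\nolimits_{\lambda'}(E)\le\frac{2\Reg_{\lambda'}(T)}{Tg(\lambda')}\le T^{-v_w(\lambda)+o(1)}.
\]
Here we used uniform goodness if $\gamma=0$, and safety otherwise.

For $S\in U_\theta$ we have $\KL(\theta_S\|\lambda'_S)\le Cd(\lambda')^2\le C/T$. This is immediate for Gaussian feedback. For finite feedback it follows from
\[
\KL(p\|q)\le\sum_{y:q(y)>0}\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2\big(1+\sqrt{p(y)/q(y)}\big)^2\qquad(p\ll q),
\]
because $b$ is bounded away from zero on $B$. The chain rule and the data processing inequality now give
\[
C+\sum_{S\in V_\theta}k_S(B)\,\E_\theta M_S(T)\ge\Pr\nolimits_\theta(E)\ln\frac1{\Pr_{\lambda'}(E)}-\ln2.
\]
Dividing by $\ln T$ yields $\sum_S\eta_Sk_S(B)\ge v_w(\lambda)$.\qed

\subsection{Proof of Theorem~\ref{thm:triple}}

As before, pass to a sequence along which $\E_\theta M_S(T)/\ln\ln\ln T\to\eta_S$ and the lower limit is attained. Take a ball $B$ about a shadow of exponent at most $w$. Suppose, for a contradiction, that $\sum_S\eta_Sk_S(B)<(1-3\epsilon)w/2$ for some $\epsilon\in(0,1/3)$. Put $x=(w/2)\ln\ln\ln T$. By Markov's inequality there is $C_1$ such that, for large $T$, the event
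\[
E=\Big\{\sum_{S\in V_\theta}k_S(B)M_S(T)\le(1-2\epsilon)x,\quad M(T)\le C_1x\Big\}
\]
has probability at least $\epsilon/2$ under $\theta$.

\emph{Step 1: a shift at some scale goes unnoticed.} By regularity there is $C_0>0$ such that, for all $\lambda,\lambda'\in B$,
\begin{equation}\label{cross}
\prod_{S\in U_\theta}\E_{\theta_S}\Big[\frac{d\lambda_S}{d\theta_S}\frac{d\lambda'_S}{d\theta_S}\Big]\le\exp\big(C_0\,d(\lambda)d(\lambda')\big).
\end{equation}
Indeed, a factor equals $\exp((\lambda_S-\theta_S)(\lambda'_S-\theta_S))$ in the Gaussian case. In the finite case it equals $1+\sum_y(\lambda_S(y)-\theta_S(y))(\lambda'_S(y)-\theta_S(y))/\theta_S(y)$, summed over the support of $\theta_S$. This is at most $1+4d(\lambda)d(\lambda')/b(\theta)$.

Let $q=\lfloor\sqrt{\ln T}\rfloor$, $z^2=\ln q/(2C_0)$, and $T_i=q^{2i}$ for $1\le i\le q$. For large $T$ we have $T_q\le T$, and $z/\sqrt{T_1}\to0$. By Lemma~\ref{lem:local} there are $\lambda^i\in B$ with
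\[
d(\lambda^i)\le z/\sqrt{T_i},\qquad g(\lambda^i)\ge(z/\sqrt{T_i})^w/C.
\]
Represent the experiment by the random seed of the algorithm and one sample stream for each action. Let $Q_i$ be the law under which the first $T_i$ samples of each $S\in U_\theta$ come from $\lambda^i$, and all other samples come from $\theta$. Let $f_i$ be its density with respect to $\Pr_\theta$. By \eqref{cross}, for $i\le i'$,
\[
\E_\theta[f_if_{i'}]\le\exp\big(C_0z^2\sqrt{T_i/T_{i'}}\big).
\]
This bound is $\sqrt q$ if $i=i'$, and at most $q^{1/(2q)}$ otherwise. Therefore
\[
\E_\theta\Big(\frac1q\sum_if_i-1\Big)^2\le q^{-1/2}+q^{1/(2q)}-1\longrightarrow0.
\]
So for large $T$ there is an index $i$ with $Q_i(E)\ge\epsilon/4$.

\emph{Step 2: the other actions do not reveal it.} Let $Z$ be the sum of $\ln(d\theta_S/d\lambda^i_S)$ over the observations from actions $S\in V_\theta$ in the first $T_i$ epochs. Under $Q_i$, the terms from the stream of $S$ are i.i.d., with mean at most $k_S(B)$ and variance bounded uniformly over $B$. By Kolmogorov's maximal inequality, with probability $1-O(1/x)$ all their centered partial sums of length at most $C_1x$ are at most $\epsilon x/K$. Hence
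\[
E'=\{M(T_i)\le C_1x,\ Z\le(1-\epsilon)x\}
\]
has $Q_i(E')\ge\epsilon/8$. This event is determined by the history of the first $T_i$ epochs. On that history, the density of $Q_i$ with respect to $\Pr_{\lambda^i}$ is $e^Z$. Thus $\Pr_{\lambda^i}(E')\ge(\epsilon/8)e^{-(1-\epsilon)x}$.

For large $T$ we have $C_1x\le T_1/2$ and $z^w\ge e^x/C$. It follows that
\[
\Reg_{\lambda^i}(T_i)\ge\frac{T_i}2\,g(\lambda^i)\Pr\nolimits_{\lambda^i}(E')\ge\frac{\epsilon\,e^{\epsilon x}}{C}\,T_i^{1-w/2}.
\]
Since $x\to\infty$, this contradicts safety. So $\eta$ is feasible for $v'_w$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Number the three cases of the theorem I, II and III, and set
\[
\text{I: }\ \phi_n=\ln t_n,\ v=v_w;\qquad
\text{II: }\ \phi_n=\ln L_n,\ v=\chi_\theta v'_w;\qquad
\text{III: }\ \phi_n=1.
\]
In Cases I and II, let $c>0$ be the value of \eqref{program} for $v$. Let $F^*$ be its set of minimizers, which is compact and convex.

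Consider run $j$. Let $\tau(\epsilon)$ be the least positive integer such that, for every action $S$ and every $N\ge\tau(\epsilon)$, the estimate from the first $N$ exploration samples is within $h$-distance $\epsilon$ of $\theta_S$. With the parameters for $U=U_\theta$, let $\nu$ be the last phase in which $\max_{S\in U_\theta}h(\tilde\theta_S,\theta_S)>\rho_n$, or $0$ if there is none. By \eqref{conc}, phase $n$ has this property with probability at most $(n+2)^{-6}$, and $\Pr(\tau(\epsilon)>k)\le K2^D\sum_{N\ge k}e^{-N\epsilon^2/2}$. Hence, for $\epsilon\le1$,
\begin{equation}\label{moments}
\E\tau(\epsilon)^3\le C\epsilon^{-8},\qquad\E\nu^3\le C,\qquad\Pr(\nu>0)\le1/4.
\end{equation}

Let $\Delta$ be the smallest positive gap of $\theta$. Put $\epsilon_0=\min\{\Delta/16,\sqrt{b(\theta)}/2\}$, $\kappa=(\Delta/8)^2$ and
\[
J(\lambda)=\sum_{S\in V_\theta}\KL(\hat\theta_S\|\lambda_S).
\]
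Suppose $u\ge\tau(\epsilon_0)$. Then all estimated rewards are accurate to $\Delta/8$. If $g(\lambda)>0$, some action of $V_\theta$ beats all of $U_\theta$ under $\lambda$, while it trails them by at least $3\Delta/4$ under $\hat\theta$. Therefore
\begin{equation}\label{kappa}
g(\lambda)>0\ \Rightarrow\ \sum_{S\in\cS}\KL(\hat\theta_S\|\lambda_S)\ge\kappa;
\qquad
g(\lambda)>0,\ d(\lambda)\le\epsilon_0\ \Rightarrow\ J(\lambda)\ge\kappa.
\end{equation}
Call a step \emph{settled} if at its start $U=U_\theta$, $u\ge\tau(\epsilon_0)$ and $n>\nu+n_0j$. Here $n_0$ is a large constant that depends on $\theta$.

\begin{lemma}\label{lem:crude}
In a settled step, every $\lambda\in\Theta$ with $\Phi_n(\lambda)>0$ satisfies
\[
d(\lambda)\le n^4t_n^{-1/2},\qquad J(\lambda)\ge\kappa,\qquad\Phi_n(\lambda)\le Cj\phi_nJ(\lambda).
\]
In Case II, moreover, $\Phi_n(\lambda)\le(\chi_\theta w/2)\phi_n+CjJ(\lambda)$.
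\end{lemma}
\begin{proof}
Put $z=d(\lambda)/\rho_n$. Since $n>\nu$, the triangle inequality gives, for every $\lambda\in\Theta$,
\begin{equation}\label{sandwich}
W_n(\lambda)-(z+1)^2\le\Phi_n(\lambda)\le W_n(\lambda)-(z-1)_+^2.
\end{equation}
We have $\rho_n^2\le Cj^4L_n^{\chi}/t_n$. Since $j\le n$, we also have $W_n\le5n$. So $\Phi_n(\lambda)>0$ implies $g(\lambda)>0$ and
\[
d(\lambda)\le\rho_n(1+\sqrt{5n})\le n^4t_n^{-1/2}\le\epsilon_0,
\]
provided $n_0$ is large. Now \eqref{kappa} gives $J(\lambda)\ge\kappa$. In Case I the remaining bound follows from $\Phi_n\le5n$.

In Cases II and III we may assume $J(\lambda)<\infty$. We claim that
\begin{equation}\label{logb}
\ln(1/b(\lambda))\le CJ(\lambda).
\end{equation}
This is trivial for Gaussian feedback. For finite feedback, let $\theta_S(y)>0$. If $S\in U_\theta$, then $\lambda_S(y)\ge b(\theta)/4$ by the choice of $\epsilon_0$. If $S\in V_\theta$, then $\hat\theta_S(y)\ge b(\theta)/4$, and $\KL(\hat\theta_S\|\lambda_S)\ge\hat\theta_S(y)\ln(1/\lambda_S(y))-\ln D$. Together with $J(\lambda)\ge\kappa$, this proves \eqref{logb}.

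Lemma~\ref{lem:global} gives $b^kg\le Cd^{w'}$, with $w'=w$ in Case II and $w'>w$ in Case III. If $g(\lambda)\ge1/n$, this inequality and the bound on $d(\lambda)$ force $\ln(1/b(\lambda))\ge n/C$. Then $\Phi_n(\lambda)\le5n\le CJ(\lambda)$. If $g(\lambda)<1/n$, then
\[
\Phi_n(\lambda)\le\ln\big(Cj^2t_n^{w/2}\rho_n^{w'}\big)+k\ln\frac1{b(\lambda)}+\big[w'\ln z-(z-1)_+^2\big].
\]
The bracket is bounded above. The first term is at most $(\chi_\theta w/2)\ln L_n+Cj$ in Case II, and at most $Cj$ in Case III. The claims follow from \eqref{logb} and $J(\lambda)\ge\kappa$.
\end{proof}

Next we show that the empirical program \eqref{alloc} converges to \eqref{program}. Fix $j$ and a sample path on which $U=U_\theta$ and the run makes infinitely many steps. Limits are taken along these steps. Since $x\le u^2$ and $u\le jn$, both $u$ and $n$ tend to infinity. After discarding a null set, all late steps are settled and $\hat\theta\to\theta$. In the finite case, the support of $\hat\theta_S$ also lies in that of $\theta_S$.

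\begin{lemma}\label{lem:converge}
In Cases I and II, the following hold on such a path.
\begin{itemize}
\item[(a)] For each $\epsilon>0$, in all late steps, $\Phi_n(\lambda)\le\phi_n\sum_{S\in V_\theta}(\eta_S+\epsilon)\KL(\hat\theta_S\|\lambda_S)$ for all $\lambda\in\Theta$ and $\eta\in F^*$.
\item[(b)] $y/\phi_n\to c$, and the distance from $\xi/\phi_n$ to $F^*$ tends to $0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Otherwise there are violating pairs $(\lambda',\eta')$ in infinitely many steps. By compactness we may assume that they converge to some $(\lambda,\eta)\in\Theta\times F^*$. They have $\Phi_n(\lambda')>0$, so Lemma~\ref{lem:crude} applies, and
\begin{equation}\label{violate}
\Phi_n(\lambda')/\phi_n>\sum_S\eta'_S\KL(\hat\theta_S\|\lambda'_S)+\epsilon J(\lambda').
\end{equation}
The left side is at most $1+o(1)$ in Case I, and at most $\chi_\theta w/2+o(1)J(\lambda')$ in Case II. So $J(\lambda')$ is bounded. Since $d(\lambda')\to0$ and $\KL$ is lower semicontinuous, $\lambda$ is a shadow, and the right side of \eqref{violate} has lower limit at least $v(\lambda)+\epsilon\kappa$.

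We get a contradiction by showing that the left side has upper limit at most $v(\lambda)$. For any $0<\gamma<\gamma(\lambda)$, eventually $g(\lambda')\le C(n^4t_n^{-1/2})^\gamma<1/n$. Then
\[
\Phi_n(\lambda')\le W_n(\lambda')\le\tfrac12(w-\gamma)\ln t_n+O(\ln n).
\]
In Case I this gives the bound when $\gamma(\lambda)>0$, and $v(\lambda)=1$ when $\gamma(\lambda)=0$. In Case II it rules out $\gamma(\lambda)>w$, because $\Phi_n(\lambda')>0$. Hence $v(\lambda)=\chi_\theta w/2$, which is the required bound.

(b) By (a), the vector with entries $\phi_n(\eta_S+\epsilon)$ is eventually feasible in \eqref{alloc}. So $\limsup y/\phi_n\le c$, and $\xi/\phi_n$ is bounded. It remains to show that every limit point $\eta$ of $\xi/\phi_n$ is feasible in \eqref{program}.

Take a shadow $\lambda$ with $v(\lambda)>0$ and exponent $\gamma$, and a ball $B$ about it. If $\gamma=0$, fix $\lambda'\in B$ with $d=0<g$. By \eqref{sandwich}, eventually $\Phi_n(\lambda')\ge\ln t_n-1$. If $\gamma>0$, apply Lemma~\ref{lem:local} with $\delta=\rho_n$. By \eqref{sandwich}, this gives $\lambda'\in B$ with $\Phi_n(\lambda')\ge\ln(t_n^{w/2}\rho_n^\gamma)-C$. For fixed $j$ we have $\rho_n^2\asymp L_n^{\chi_\theta}/t_n$, and in Case II necessarily $\gamma=w$. So in every case $\Phi_n(\lambda')\ge(v(\lambda)-o(1))\phi_n$.

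Finally, $\KL(\hat\theta_S\|\cdot)\to\KL(\theta_S\|\cdot)$ uniformly on $B$. The constraint of $\lambda'$ in \eqref{alloc} therefore gives $\sum_S\eta_Sk_S(B)\ge v(\lambda)$.
\end{proof}

We now bound the cost of one run. Charge $1$ for each waiting epoch and $\Delta_\theta(S)$ for each exploration sample of $S$. Charge each monitoring or exploitation epoch $0$ if $U\subseteq U_\theta$, and $1$ otherwise. Let $Y_j(n)$ be the total charge of run $j$ up to the end of phase $n$, or up to the end of the run if that comes first. It bounds the regret of those epochs and depends only on the streams of run $j$.

\begin{lemma}\label{lem:run}
$\E\sup_nY_j(n)/\phi_n\le Cj^{16/w}$. In Cases I and II, $\limsup_nY_j(n)/\phi_n\le c$ almost surely.
\end{lemma}
\begin{proof}
Waiting costs $\lceil j^{16/w}\rceil$. We treat the remaining charge separately for each value of $U$. For $U\ne U_\theta$ we show that the total over all phases has expectation at most $Cj^{11}$, which gives both claims on that event.

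\emph{Suppose $U\not\subseteq U_\theta$.} By \eqref{counts}, the expected charge on this event is at most
\[
Cj^3\Big(1+\sum_nt_n\Pr(G_{j,U,n})\Big).
\]
Either $g_U(\theta)>0$ or $s_U>0$. In the first case, Lemma~\ref{lem:test} gives $\Pr(G_{j,U,n})\le C/(n^2t_n)$ for $n\ge1/g_U(\theta)$. In the second, it gives $\Pr(G_{j,U,n})\le Cj^8L_n^4/t_n^2$. So the expected charge is at most $Cj^{11}$.

\emph{Suppose $U\subsetneq U_\theta$.} Only exploration is charged. Once $u\ge\tau(j^{-1/4}/4)$, the set $\hat U$ contains $U_\theta$ and the run ends. By \eqref{counts} and \eqref{moments}, the expected charge is at most $Cj^3$.

\emph{Suppose $U=U_\theta$.} Again only exploration is charged. The unsettled steps come first, and after them $u\le u_0:=j(\nu+n_0j)+\tau(\epsilon_0)+1$. The charge up to that point is at most $2Ku_0^3$.

In a settled step, Lemma~\ref{lem:crude} shows that the constant vector $Cj\phi_n$ is feasible in \eqref{alloc}, so $y\le Cj\phi_n$. It also shows that the test holds once $u\ge Cj\phi_n$, since its left side is at least $uJ(\lambda)$. So there are at most $Cj\phi_n$ settled steps by the end of phase $n$. A settled directed step adds at most $2$ to $\sum_S\Delta_\theta(S)X_S$, because the true gaps are at most twice the estimated ones. A uniform step costs at most $K$. The charge is therefore at most $Cu_0^3+Cj\phi_n$, and the first claim follows from \eqref{moments}.

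For the second claim we may assume that there are infinitely many steps, and use Lemma~\ref{lem:converge}. Since $y$ and $u$ tend to infinity, so does $x$. A directed step requires $x<y$, and $\phi_n$ is increasing, so $x\le(c+o(1))\phi_n$. The increments $\xi/y$ approach the compact convex set $F^*/c$. Hence their average $X/x$ does too. This gives
\[
\sum_S\Delta_\theta(S)X_S=(1+o(1))x\le(c+o(1))\phi_n.
\]

It remains to prove that $u=o(\phi_n)$. Fix $\epsilon>0$, and suppose that a late uniform step starts with $u\ge3\epsilon\phi_n$. Then $x<u^2$, so the step is uniform because $x\ge y$. Thus $x=(c+o(1))\phi_n$, and $X=\phi_n(\eta+o(1))$ for some $\eta\in F^*$. It follows that $N_S\ge\phi_n(\eta_S+\epsilon)+u/2$ for $S\in V_\theta$. For every $\lambda$ with $\Phi_n(\lambda)>0$, Lemma~\ref{lem:converge}(a) now gives
\[
\sum_SN_S\KL(\hat\theta_S\|\lambda_S)\ge\Phi_n(\lambda)+\frac u2J(\lambda)\ge\Big(1+\frac1u\Big)\Phi_n(\lambda)+\sqrt u.
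\]
The last inequality holds for large $u$, because $\Phi_n(\lambda)/u\le CjJ(\lambda)/\epsilon$ and $J(\lambda)\ge\kappa$. So the test holds and no step is made, which is a contradiction. Hence $u\le3\epsilon\phi_n+O(1)$ for every $\epsilon>0$.
\end{proof}

To finish the proof, we show that for large $j$, run $j$ continues forever with probability at least $1/2$. By \eqref{conc} and \eqref{moments}, the event $\{\nu=0,\ \tau(j^{-1/4}/4)\le j\}$ has probability at least $1/2$ for large $j$. On this event $\hat U=U_\theta$ throughout, and every monitoring check is passed. The test also holds whenever $u=jn$. This follows from \eqref{kappa}, because for large $j$
\[
\kappa jn\ge2\ln(j^2n^2t_n)+\sqrt{jn}\qquad\text{for all }n\ge1.
\]
So $u$ never exceeds $jn$, and the run does not end.

The streams of different runs are independent. Therefore run $j$ is started with probability at most $C2^{-j}$, where $C$ may depend on $j_0$, and
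\[
\frac{\Reg_\theta(T)}{\phi_{n_T}}\le\sum_{j\ge j_0}\Pr(\text{run $j$ is started})\ \E\frac{Y_j(n_T)}{\phi_{n_T}}.
\]
By Lemma~\ref{lem:run} the right side is bounded, which proves Case III.

In Cases I and II, a run that ends has a finite total charge. So almost surely
\[
\limsup_nY_j(n)/\phi_n\le c\,\mathbf 1\{\text{run $j$ does not end}\}.
\]
Apply the reverse Fatou lemma, with the domination from Lemma~\ref{lem:run}. The upper limit of $\Reg_\theta(T)/\phi_{n_T}$ is at most
\[
c\sum_j\Pr(\text{run $j$ is started and does not end})\le c.
\]
Finally, $\phi_{n_T}\sim\ln T$ in Case I and $\phi_{n_T}\sim\ln\ln\ln T$ in Case II.\qed

\subsection{Proof of Theorem~\ref{thm:safe}}

If $T\le j_0^{16/w}$, only $\cB_\cS$ has played and the bound is clear. So let $T>j_0^{16/w}$, and put $\bar\jmath=T^{w/16}$. Only runs $j\le\bar\jmath$ get past waiting by epoch $T$. In this proof $o(1)$ means a term that tends to $0$ as $j_0\to\infty$, uniformly in $\Theta$, $\theta$ and $T$. We split the regret into four parts.

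\emph{Exploration.} By \eqref{counts}, all exploration epochs and all first-phase monitoring epochs number at most $C\bar\jmath^{\,4}\ln^3T=o(1)\sqrt T$.

\emph{Loss from the choice of $U$.} The exploitation of phase $n$ and the monitoring of phase $n+1$ take at most $Ct_n$ epochs, and they occur only on $G_{j,U,n}$. In both branches, $W_n(\theta)\ge\ln(j^2g_U(\theta)t_n^{w/2})$. So Lemma~\ref{lem:test} gives
\begin{equation}\label{gterm}
t_n\,g_U(\theta)\Pr(G_{j,U,n})\le Cj^{-2}t_n^{1-w/2}.
\end{equation}
The sum over $U$, $n\le n_T$ and $j\ge j_0$ is $o(1)T^{1-w/2}$.

\emph{Loss within $U$ while monitoring.} This is zero if $|U|=1$. Otherwise, by Lemma~\ref{lem:test}, phase $n+1$ contributes at most
\[
K\ell_{n+1}s_U\Pr(G_{j,U,n})\le C\sqrt{\ell_nL_n}\le C\sqrt{L_n}+Cj^{-2}\sqrt{t_nL_n^{2-\chi}}.
\]
The last term is at most $Cj^{-2}t_n^{1-w/2}$, because $\chi=2$ when $w=1$. The sum over $U$, $n\le n_T$ and $j_0\le j\le\bar\jmath$ is again $o(1)T^{1-w/2}$.

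\emph{Regret of the base algorithms.} Let $T_U$ be the number of epochs given to $\cB_U$ by epoch $T$. It is independent of the samples of $\cB_U$, so this part is at most $A\sum_U\E\sqrt{T_U}$. Put $U^0=\{S:\Delta_\theta(S)<2/\bar\jmath\}$. The sets $\cS$ and $U^0$ contribute at most $2A\sqrt T$. Every other set $U$ falls under one of three cases.
\begin{itemize}
\item If $g_U(\theta)\ge1/\bar\jmath$, then \eqref{gterm} gives $\E T_U\le C\bar\jmath\,T^{1-w/2}=o(1)T$.
\item If $s_U\ge1/\bar\jmath$, then Lemma~\ref{lem:test} with $k=4$ gives $\E T_U\le C\bar\jmath^{\,4}\sum_{j\le\bar\jmath}\sum_nj^8L_n^4/t_n\le C\bar\jmath^{\,13}=o(1)T$.
\item Otherwise $U\subsetneq U^0$. If run $j\le\bar\jmath$ guesses $U$, it omits an action whose gap is below $2/j\le j^{-1/4}/2$. Then some initial estimate has $h$-error greater than $j^{-1/4}/8$. By \eqref{conc}, $\Pr(T_U>0)\le\sum_{j\ge j_0}K2^De^{-\sqrt j/128}=o(1)$.
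\end{itemize}
In each case $\E\sqrt{T_U}=o(1)\sqrt T$.

The total regret is at most $(2+o(1))AT^{1-w/2}$, which proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:cmab}}

We show that every shadow has exponent $0$ or $\infty$. Then $c_1=\cGL$, and $c'_1=0$ whenever $\cGL=0$, so the regret claims follow from Theorems~\ref{thm:log}, \ref{thm:upper} and~\ref{thm:safe}.

Let $\mu'$ be the parameter of a shadow. Finiteness of the divergences gives $\mu'\in(0,1)^m$. The event that an arm is triggered is independent of its state. So the feedback law of an action determines the mean of each arm that it triggers, and $\mu'=\mu$ on $H$. Conversely, the feedback laws of the optimal actions depend only on the coordinates in $H$.

If $r_{\mu'}(S)<r^*_\mu$ for every action $S$ that is suboptimal under $\mu$, then $g$ vanishes near the shadow and its exponent is $\infty$. Otherwise some $S$ has $r_{\mu'}(S)\ge r^*_\mu>r_\mu(S)$. As a function of the coordinates outside $H$, the expected reward of $S$ is then a nonconstant multilinear polynomial. Such a polynomial is harmonic, so it has no local maximum. Hence there are points with $d=0<g$ arbitrarily close to the shadow, and its exponent is $0$.

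Finally, $\cGL>0$ if and only if some $\mu'\in(0,1)^m$ that equals $\mu$ on $H$ has $r^*_{\mu'}>r^*_\mu$. For nondecreasing rewards, continuity shows that this is equivalent to $r^*_{\bar\mu}>r^*_\mu$.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Agrawal R, Teneketzis D, Anantharam V (1989) Asymptotically efficient adaptive allocation schemes for controlled i.i.d.\ processes: finite parameter space. \emph{IEEE Trans Autom Control} 34(3).

Agrawal R (2020) Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans Inf Theory} 66(10).

Atan O, Tekin C, van der Schaar M (2015) Global multi-armed bandits with H\"older continuity. \emph{AISTATS}.

Audibert JY, Bubeck S (2009) Minimax policies for adversarial and stochastic bandits. \emph{COLT}.

Brown LD, Low MG (1996) A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann Statist} 24(6).

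Bubeck S, Perchet V, Rigollet P (2013) Bounded regret in stochastic multi-armed bandits. \emph{COLT}.

Chen W, Wang Y, Yuan Y, Wang Q (2016) Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. \emph{J Mach Learn Res} 17.

Combes R, Magureanu S, Proutiere A (2017) Minimal exploration in structured stochastic bandits. \emph{NIPS}.

Degenne R, Koolen WM (2019) Pure exploration with multiple correct answers. \emph{NeurIPS}.

Degenne R, Shao H, Koolen WM (2020) Structure adaptive algorithms for stochastic bandits. \emph{ICML}.

Dong K, Ma T (2023) Asymptotic instance-optimal algorithms for interactive decision making. \emph{ICLR}.

van den Dries L (1986) A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. \emph{Bull Amer Math Soc} 15(2).

Farrell RH (1964) Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann Math Statist} 35(1).

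Garivier A, Hadiji H, M\'enard P, Stoltz G (2022) KL-UCB-Switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. \emph{J Mach Learn Res} 23.

Garivier A, Kaufmann E (2016) Optimal best arm identification with fixed confidence. \emph{COLT}.

Garivier A, M\'enard P, Stoltz G (2019) Explore first, exploit next: the true shape of regret in bandit problems. \emph{Math Oper Res} 44(2).

Graves TL, Lai TL (1997) Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM J Control Optim} 35(3).

Gupta S, Chaudhari S, Mukherjee S, Joshi G, Ya\u gan O (2020) A unified approach to translate classical bandit algorithms to the structured bandit setting. arXiv:1810.08164.

Jun KS, Zhang C (2020) Crush optimism with pessimism: structured bandits beyond asymptotic optimality. \emph{NeurIPS}.

Kirschner J, Lattimore T, Vernade C, Szepesv\'ari C (2021) Asymptotically optimal information-directed sampling. \emph{COLT}.

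Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. \emph{Adv Appl Math} 6(1).

Lattimore T, Munos R (2014) Bounded regret for finite-armed structured bandits. \emph{NIPS}.

Lattimore T, Szepesv\'ari C (2017) The end of optimism? An asymptotic analysis of finite-armed linear bandits. \emph{AISTATS}.

Lattimore T, Szepesv\'ari C (2020) \emph{Bandit Algorithms}. Cambridge University Press.

M\'enard P, Garivier A (2017) A minimax and asymptotically optimal algorithm for stochastic bandits. \emph{ALT}.

Salomon A, Audibert JY, El Alaoui I (2013) Lower bounds and selectivity of weak-consistent policies in stochastic multi-armed bandit problem. \emph{J Mach Learn Res} 14.

Sar\i ta\c c A\"O, Tekin C (2017) Combinatorial multi-armed bandit with probabilistically triggered arms: a case with bounded regret. arXiv:1707.07443.

Spokoiny VG (1996) Adaptive hypothesis testing using wavelets. \emph{Ann Statist} 24(6).

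Wagenmaker A, Foster DJ (2023) Instance-optimality in interactive decision making: toward a non-asymptotic theory. \emph{COLT}.

Wang Q, Chen W (2017) Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. \emph{NIPS}.

\endgroup
\end{document}
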